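# The Price of Averaging: Limits on the Speedup of Element-wise 1-bit Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 1-bit optimizer Birder, each worker turns its own gradients into an update, a server averages these updates, and every parameter moves by exactly one learning rate. We determine, up to a logarithmic factor, how fast this design can be made by changing the workers' rule. Consider $n$ workers and an $L$-smooth objective on $\mathbb R^d$ with initial gap $\Delta$ and stochastic gradients of norm at most $G$. Put $N=L\Delta/\epsilon^2$ and $\kappa=G/\epsilon$. The optimal number of steps to reach average gradient norm $\epsilon$ is

$$\widetilde\Theta\Big(N\Big[\frac{\kappa^2}{n}+(\kappa^2d)^{1/3}+\sqrt d\Big]\Big).$$

The middle term couples noise with dimension and does not shrink with $n$. It is caused by averaging: it disappears if the server may decode the messages.

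The lower bound covers all rules, of any memory, that treat each coordinate separately and do not read the model. It assumes $1\ll N\le\kappa^2$, $d\ge(N+\kappa)\log\kappa$, and a regular non-increasing learning rate such as $c/\sqrt t$. It lets the noise law change from step to step. For identically distributed samples, we prove the same lower bound when $G$ bounds each coordinate, and a weaker one when $G$ bounds the Euclidean norm.

## 1 Introduction

As models grow, data-parallel training spends more of its time exchanging gradients, and methods that send one bit per parameter become attractive. They fall into three groups. Scaled-sign methods send a norm along with the signs and correct the result by error feedback [7, 11, 14]. Voting methods take the majority of the signs [2]. Birder, proposed by Peng et al. [10], forms a bounded update on each worker, rounds it element-wise, and rounds the *average* of the workers' bits once more. No scale is ever sent, which suits the bucketed communication of common training frameworks.

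Peng et al. state a bound of order $d\log T/\sqrt T$ on the squared average gradient norm after $T$ steps. The bound does not improve with the number of workers. We ask how much could be gained by a better analysis, or by any other rule on the workers.

Known lower bounds do not answer this. Huang et al. [6] choose a worst-case compressor and obtain a statistical term, which falls as $1/n$, plus a compression term, which does not involve the noise. Other limits on scalability concern unbiased downlink compressors [5] or random sparsifiers [17]. Recent results on sign methods treat particular algorithms [13, 15, 16]. Closest in spirit is the observation that one-shot averaging of local estimators cannot remove their bias [12]. Here the workers communicate at every step and may be unbiased, and the obstruction is different.

The idea is as follows, in units where $L=\epsilon=1$. A binary step has length $\alpha\sqrt d$, so the learning rate $\alpha$ must be $O(1/\sqrt d)$. After $\tau$ noisy samples, a worker can guess the sign of a new gradient coordinate only with advantage about $\sqrt\tau/\kappa$. Averaging over workers removes the variance of these guesses but does not enlarge their mean. The coordinate therefore travels about $\alpha\tau^{3/2}/\kappa$ in $\tau$ steps, and a unit distance takes $\tau\approx(\kappa^2d)^{1/3}$ steps. A hard objective makes this happen $N$ times.

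Our **contributions** are as follows, under the conditions given in the abstract and made precise below.

- **We prove a lower bound for every element-wise rule with an averaging server.** For $d\le\kappa^4$, linear speedup must end near $n=(\kappa^4/d)^{1/3}$ (Section 3).
- **We give a 1-bit rule that attains the bound within a factor $O(\log^{2/3}\kappa)$**, with Birder's server unchanged (Sections 2 and 3).
- **We show that Birder's own rule needs $\Omega(N\kappa\sqrt d)$ steps** when $\kappa\le N\sqrt d$, for all values of its moving-average factor and stabilizer (Section 3).
- **We show that a decoding server removes the middle term.** The optimal complexity is then $\Theta(N[\kappa^2/n+\sqrt d])$ (Section 4).

## 2 One-Bit Averaging Optimizers

The workers minimize $f:\mathbb R^d\to\mathbb R$ from $x_1=0$. At step $t$, worker $i$ receives a stochastic gradient $g_t^{(i)}$ at $x_t$.

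Let $\mathcal Q(y)$ equal $1$ with probability $(1+y)/2$ and $-1$ otherwise. Outside $[-1,1]$, where [10] leaves it undefined, let $\mathcal Q(y)=\operatorname{sign}(y)$. A Birder worker starts from zero states and computes, element-wise and with $0/0=0$,

$$
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & b_t&=\beta b_{t-1}+(1-\beta)|g_t|, & v_t&=\frac{m_t}{b_t+\rho},\\
u_t&=\mathcal Q(v_t+e_{t-1}), & e_t&=e_{t-1}+v_t-u_t .
\end{aligned}\tag{1}
$$

Optionally, the denominator uses the running maximum of $b_t$ after a step $T_0$. With $a_t=\frac1n\sum_iu_t^{(i)}$ and $\bar e_0=0$, the server computes

$$\bar u_t=\mathcal Q(a_t+\bar e_{t-1}),\qquad \bar e_t=\bar e_{t-1}+a_t-\bar u_t,\qquad x_{t+1}=x_t-\alpha_t\bar u_t.\tag{2}$$

Since $|y-\mathcal Q(y)|\le2$ for $|y|\le3$, induction gives $\|e_t\|_\infty,\|\bar e_t\|_\infty\le2$.

We keep this architecture and free everything else. A random seed, independent of the samples, holds all private and shared coins. An **element-wise scheme** has two properties.

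- **(S1)** Worker $i$ sends $u_t^{(i)}\in[-1,1]^d$. Its $j$-th entry is any function of $i,j,t$, the seed, and the $j$-th entries of $g_1^{(i)},\dots,g_t^{(i)}$.
- **(S2)** The server broadcasts $\bar u_t\in\{\pm1\}^d$, and $x_{t+1}=x_t-\alpha_t\bar u_t$. The $j$-th entry of $\bar u_t$ is any function of $j,t$, the seed, and the $j$-th entries of all messages so far.

The scheme is **averaging** if it also satisfies

- **(S3)** The residual $\bar e_t=\sum_{t'\le t}(a_{t'}-\bar u_{t'})$ obeys $\|\bar e_t\|_\infty\le2$ for all $t$.

A deterministic schedule $\alpha_1,\dots,\alpha_T>0$ is **regular** if it is non-increasing and $\alpha_t\le10\sqrt{T/t}\,\alpha_{\lceil T/2\rceil}$ for all $t$. This includes constant, linear and cosine schedules. It also includes the $c/\sqrt t$ schedule analyzed in [10] and the step decay used there for ResNet-50.

Algorithm 1 is the averaging scheme that will match our lower bound. It uses first-order sigma-delta coding (see [4]). The *code* of $v\in[-1,1]$ is the sequence $u_k=\operatorname{sign}(v+e_{k-1})$, where $e_k=e_{k-1}+v-u_k$, $e_0=0$ and $\operatorname{sign}(0)=1$. By induction $|e_k|\le1$, so the first $k$ bits sum to within $1$ of $kv$. Let $\Pi$ clip each coordinate to $[-\lambda,\lambda]$.

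> **Algorithm 1. Hold-and-Move**
>
> **Input:** an even integer $\tau$, a level $\lambda$, a constant learning rate $\alpha$.
>
> The server runs (2). Each worker $i$ repeats two phases.
>
> 1. *Hold.* For $\tau$ steps, send $+1,-1,+1,\dots$ in every coordinate. Let $\bar g^{(i)}$ be the mean of the $\tau$ gradients received.
> 2. *Move.* For $\tau$ steps, send the code of $\Pi(\bar g^{(i)})/\lambda$ in each coordinate.

Holding shrinks the local noise by a factor $\sqrt\tau$. The worker can then divide by roughly $G/\sqrt\tau$, rather than $G$, and its output is still rarely saturated by noise.

**Remark.** Birder is an averaging scheme. So is any variant with another momentum, denominator or local error feedback, even one that knows $L,\Delta,G,\epsilon$ and sends real numbers in $[-1,1]$. Majority vote [2] satisfies (S1) and (S2) but not (S3). Rules that use vector norms, such as 1-bit Adam [14], are outside the model. So are rules that read $x_t$ or the broadcast bits.

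## 3 Theoretical Analysis

We use the four assumptions of [10], except that the sampling law may depend on the step.

**Assumption 1.** [Initial gap] $f(0)-\inf f\le\Delta$.

**Assumption 2.** [Smoothness] $\nabla f$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 3.** [Unbiased independent samples] Given the past and the seed, $g_t^{(1)},\dots,g_t^{(n)}$ are independent draws from a law $\mathcal D_t(x_t)$ with mean $\nabla f(x_t)$.

**Assumption 4.** [Bounded samples] Every $\mathcal D_t(x)$ is supported on $\{\|g\|\le G\}$.

An instance is **stationary** if $\mathcal D_t$ does not depend on $t$, as in [10]. Write

$$\mathcal E_T=\mathbb E\,\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|,\qquad N=\frac{L\Delta}{\epsilon^2},\qquad \kappa=\frac G\epsilon .$$

The letters $c,C$ denote positive absolute constants, and logarithms are natural.

**Theorem 1.** *Suppose that*

$$C\le N\le\kappa^2,\qquad d\ge(N+\kappa)\log\kappa.\tag{3}$$

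*Fix $n\ge1$ and an averaging scheme with a regular schedule of length*

$$T\le cN\left[\frac{s^2}{n}+\Big(\frac{s^2d}{\log\kappa}\Big)^{1/3}+\sqrt d\right].\tag{4}$$

*Then $\mathcal E_T>\epsilon$ on some instance, in each of the following settings.*

- *(a) $s=\kappa$, and the instance satisfies Assumptions 1–4.*
- *(b) $s=\kappa$, and the instance is stationary and satisfies Assumptions 1–3 and $\|g\|_\infty\le G$.*
- *(c) $s=\kappa/\sqrt N$, and the instance is stationary and satisfies Assumptions 1–4.*

*If the learning rate is constant, then also $\mathbb E\min_{t\le T}\|\nabla f(x_t)\|>\epsilon$.*

**Theorem 2.** *Let $N,\kappa\ge1$. Under Assumptions 1–4, Algorithm 1 with parameters depending on $L,G,\epsilon,n,d$ has $\mathcal E_T\le\epsilon$ for all*

$$T\ge CN\left[\frac{\kappa^2}{n}+\big(\kappa^2d\log(2\kappa d)\big)^{1/3}+\sqrt d\right].$$

*If Assumption 4 is weakened to $\|g\|_\infty\le G$, the same holds with $d\kappa^2/n$ in place of $\kappa^2/n$.*

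Under (3), Theorems 1(a) and 2 differ by a factor $O(\log^{2/3}\kappa)$. Indeed, $\log(2\kappa d)=O(\log\kappa)$ if $d\le\kappa^5$, and the middle terms are $O(\sqrt d)$ otherwise. Theorem 1(b) is tight in the same sense once $n\ge d\kappa^2$.

The middle term is of order $\epsilon^{-8/3}$. In the squared gradient norm it corresponds to $T^{-3/4}$, whereas the error-feedback term in [14] is $T^{-2/3}$.

**Theorem 3.** *Let $d\ge2$, $N,\kappa\ge C$ and $\kappa\le N\sqrt d$. Run Birder with any $n\ge1$, $\beta\in[0,1)$, $\rho\ge0$ and $T_0$, and a regular schedule of length $T\le cN\kappa\sqrt d$. Then $\mathcal E_T>\epsilon$ on some stationary instance satisfying Assumptions 1–4.*

With many workers and $d\le\kappa^4$, Birder is thus slower than the best rule for its own server by a factor of at least $(\kappa^2d)^{1/6}$, up to logarithms.

## 4 Decoding on the Server

We now drop (S3). The links still carry one bit per coordinate and step, but the server may treat the messages as data. Each cycle has three phases of $\tau$ steps.

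1. The server broadcasts alternating signs, and each worker computes its mean gradient $\bar g^{(i)}$.
2. The server keeps alternating, while each worker sends a rounded value of $\bar g^{(i)}$ in binary.
3. The server averages the decoded values into $\hat g$ and broadcasts the code of $\Pi(\hat g)/\lambda$.

**Theorem 4.** *Under (3) and Assumptions 1–4, the least $T$ for which some element-wise scheme with a regular schedule guarantees $\mathcal E_T\le\epsilon$ is*

$$\Theta\Big(N\Big[\frac{\kappa^2}{n}+\sqrt d\Big]\Big).$$

*The scheme above attains this order.*

For $d\le\kappa^4$, linear speedup therefore continues up to $n\approx(\kappa^4/d)^{1/2}$ with decoding, and only up to about $(\kappa^4/d)^{1/3}$ with averaging. Table 1 collects the bounds for many workers. Its last column takes $N=\kappa^2$, $d=\lceil2\kappa^2\log\kappa\rceil$ and $n\ge\kappa$.

**Table 1:** Steps needed with sufficiently many workers, under the conditions of Theorems 1–4, with logarithms omitted.

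| Workers | Server | Steps | Example |
|---|---|---|---|
| Birder | averaging | at least $N\kappa\sqrt d$ | at least $\kappa^4$ |
| best element-wise rule | averaging | $N[(\kappa^2d)^{1/3}+\sqrt d]$ | $\kappa^{10/3}$ |
| best element-wise rule | decoding | $N\sqrt d$ | $\kappa^3$ |

The gap between the two servers also occurs for stationary instances with Euclidean bounds. By Theorem 1(c), it appears with many workers once $G^2/(L\Delta)\gg\sqrt d\log\kappa$.

## 5 Conclusion

Changing the element-wise rule on Birder's workers can improve its worst-case complexity, but only down to a barrier of order $N(\kappa^2d)^{1/3}$, up to logarithms. In the regime of Theorem 1(a), more workers do not lower this barrier. A server that decodes the workers' messages removes it without sending more bits per step.

# Appendix

## A Theoretical Analysis for the Lower Bounds

Let $C_0\ge2$ be the absolute constant of Lemma 3. Measure gradients in units of $8\epsilon$ and lengths in units of $8\epsilon C_0/L$. This preserves each class of schemes and gives

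$$L=C_0,\qquad \epsilon=\frac18,\qquad G=\frac\kappa8,\qquad \Delta=\frac{N}{64C_0}.$$

We take $N$ and $\kappa$ large, as the theorems allow.

The *ramp* $\chi:\mathbb R\to\mathbb R$ has derivative $\chi'(z)=\min\{1,(z+\Delta/2+1)_+\}$. It is $1$-smooth, has slope $1$ on $[-\Delta/2,\infty)$, and satisfies $\chi(0)-\inf\chi\le\Delta$.

Ramps and lattice obstructions such as Lemma 2 are standard for sign methods; see [16]. Chains with hidden random directions come from [1, 3]. Combining a change of measure with concentration is classical; compare [9]. The new step is Case (iii) of Lemma 4, where the number of workers cancels.

### A.1 Auxiliary Lemmas

**Lemma 1.** *If $\alpha_t>0$ is non-increasing and $|e_t|\le B$, then $\big|\sum_{t=p}^q\alpha_t(e_t-e_{t-1})\big|\le2B\alpha_p$.*

**Proof.** The sum equals $\alpha_qe_q-\alpha_pe_{p-1}+\sum_{t=p}^{q-1}(\alpha_t-\alpha_{t+1})e_t$. ∎

**Lemma 2.** *If an element-wise scheme has a regular schedule with $\alpha_{\lceil T/2\rceil}\ge2/\sqrt d$, then $\mathcal E_T\ge1/4$ on a noiseless instance. For a constant learning rate, every iterate on that instance has gradient norm $1$.*

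**Proof.** Let $x^*=(1,\dots,1)/\sqrt d$. Take the Huber function with

$$\nabla f(x)=\frac{x-x^*}{\max\{1,\|x-x^*\|\}}.$$

It satisfies the assumptions, and $\|\nabla f(0)\|=1$, which settles $T=1$.

For odd $t\le\lceil T/2\rceil$ we have $\|x_{t+1}-x_t\|\ge2$, so one of these two points has gradient norm $1$. If $T\ge2$, there are at least $T/4$ such disjoint pairs among the first $T$ iterates.

For constant $\alpha$, the iterates lie in $\alpha\mathbb Z^d$. Every point of this lattice is at distance at least $1$ from $x^*$. ∎

Hence, in all lower bounds, we may assume that

$$\alpha_t\le20\sqrt{\frac{T}{td}},\qquad \sum_{t\le T}\alpha_t\le\frac{40T}{\sqrt d}.\tag{5}$$

Next we build the chain. Fix three $C^2$ functions on $[0,\infty)$:

- $\psi$ is non-increasing, equals $1$ on $[0,1/4]$, and vanishes on $[1/2,\infty)$.
- $h$ is non-increasing, is constant on $[0,1/8]$, has $h'\le-1$ on $[1/4,5]$, and vanishes on $[6,\infty)$.
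- $\phi$ vanishes on $[0,3]$, has $0\le\phi'\le1$, and has $\phi'=1$ on $[4,\infty)$.

Split the first $K\ell$ coordinates of $x$ into blocks $y_1,\dots,y_K\in\mathbb R^\ell$. For $\theta_1,\dots,\theta_K\in\{\pm1/\sqrt\ell\}^\ell$, put $r_k=\|y_k-\theta_k\|$ and $r_0=0$. Put $R(y)=\phi(\|y\|)$, and define

$$f_\theta(x)=\sum_{k=1}^K\big[R(y_k)-\psi(r_{k-1})h(r_k)\big].$$

We write $\nabla_k$ for the gradient in block $k$.

**Lemma 3.** *There is an absolute constant $C_0\ge2$ for which the following hold.*

1. *$f_\theta$ is $C_0$-smooth, $\|\nabla_kf_\theta\|\le C_0$, and $f_\theta(0)-\inf f_\theta\le C_0K$.*
2. *If $r_{k-1}\ge1/2$ and $r_k\ge1/2$, then $\nabla_kf_\theta=\nabla R(y_k)$.*
3. *If $r_K\ge1/2$, then $\|\nabla f_\theta\|\ge1$.*

**Proof.** Each of the three functions is constant near zero. The corresponding radial functions therefore have gradients and Hessians bounded independently of $\ell$. The Hessian of $f_\theta$ is block tridiagonal with bounded blocks. Also $f_\theta(0)\le0$ and $f_\theta\ge-Kh(0)$. This proves Part 1.

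With the convention $h(r_{K+1})=0$,

$$\nabla_kf_\theta=\nabla R(y_k)-\big[\psi(r_{k-1})h'(r_k)+\psi'(r_k)h(r_{k+1})\big]\frac{y_k-\theta_k}{r_k},$$

which gives Part 2.

For Part 3, let $k$ be the first index with $r_k>1/4$, so that $\psi(r_{k-1})=1$. The two summands above are nonnegative multiples of $y_k$ and $y_k-\theta_k$. The first is nonzero only if $\|y_k\|>3$, and then these two vectors have positive inner product. Thus

$$\|\nabla_kf_\theta\|\ge\max\{\phi'(\|y_k\|),-h'(r_k)\}.$$

The second entry is at least $1$ if $r_k\le5$. Otherwise $\|y_k\|>4$, and the first entry equals $1$. ∎

Let $s$ be as in Theorem 1, and set

$$\ell=\lceil100\log\kappa\rceil,\qquad \sigma=\frac{s}{16\sqrt\ell},\qquad C_1=128C_0^2,\qquad c_1=\frac1{1024C_1}.$$

For an interval $W$ of steps, put $A=\sum_{t\in W}\alpha_t$. Call $W$ **short** if one of the following holds:

- **(i)** $|W|=1$.
- **(ii)** $|W|\le c_1s^2/n$.
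- **(iii)** The scheme is averaging, $\alpha_t\le1/(32\sqrt\ell)$ on $W$, and $\ell A^2\big(|W|/s^2+1/n\big)\le c_1$.

**Lemma 4.** *Assume (3), $\sigma\ge C_0$ and $T\le\kappa^4$. Suppose that $\{1,\dots,T\}$ splits into $K\le N/C_1$ short intervals. Then, in each setting of Theorem 1, there is an instance on which*

$$\Pr\Big(\min_{t\le T}\|\nabla f(x_t)\|\ge1\Big)\ge\frac12 .$$

**Proof.** Write the intervals as $W_k=(t_{k-1},t_k]$, with $t_0=0$ and $t_K=T$.

*The instance.* We use $f_\theta$. This is possible because $K\ell\le N\log\kappa\le d$ and $C_0K\le\Delta$.

In a *noisy* block, the coordinates of each sample are independent, take the values $\pm\sigma$, and have the correct means. Such a law exists because $\sigma\ge C_0$. All other coordinates are returned exactly.

In setting (a), only block $k$ is noisy during $W_k$. Then

$$\|g\|^2\le C_0^2K+\ell\sigma^2\le\frac{\kappa^2}{128}+\frac{\kappa^2}{256}\le G^2.$$

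In settings (b) and (c), every block is noisy at every step, so the instance is stationary. In (b), $\|g\|_\infty\le\sigma\le G$. In (c), $\|g\|^2=Ks^2/256\le G^2$.

Draw the $\theta_k$ independently and uniformly, and fix the seed. For every fixed $y\in\mathbb R^\ell$,

$$\Pr\big(\|y-\theta_k\|\le3/4\big)\le e^{-\ell/5}.\tag{6}$$

Indeed, this event forces $y\ne0$ and $\langle\theta_k,y/\|y\|\rangle\ge\sqrt7/4$, so Hoeffding's inequality applies.

*A modified process.* Let $P$ be the process in which, for every $k$ and every $t\le t_{k-1}$, the samples in block $k$ use $\nabla R(y_{k,t})$ in place of $\nabla_kf_\theta(x_t)$. Let $H_k$ be the event that $\|y_{k,t}-\theta_k\|<1/2$ for some $t\le t_k$.

On a history where no $H_k$ occurs, Lemma 3(2) shows that the modification changes no sampling law. Such a history has the same probability in the true process. By Lemma 3(3), all its gradients have norm at least $1$. It therefore suffices to prove

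$$P(H_k)\le\kappa^{-3}\quad\text{for each }k.\tag{7}$$

Since $K\le\kappa^2$, a union bound then gives failure probability at most $1/2$. Averaging over the seed and choosing a suitable $\theta$ yields the lemma.

Fix $k$. Write $W=W_k$, $p=t_{k-1}+1$ and $Y_t=y_{k,t}$. Let $\mathcal H$ be the collection of block-$k$ samples before step $p$. By (S1) and (S2), $Y_t$ is determined by the earlier samples in block $k$. Before step $p$, the law of these samples depends only on $Y_t$. Hence $\mathcal H$ is independent of $\theta$, and it determines $Y_1,\dots,Y_p$.

*Change of measure.* Stop the process after step $t_k$. Let $P_0$ agree with $P$, except that the block-$k$ samples during $W$ are independent fair signs times $\sigma$. The likelihood ratio is

$$\Lambda=\frac{dP}{dP_0}=\prod_{t\in W}\prod_{i=1}^n\prod_{j\in\text{block }k}\left(1+\frac{g_{t,j}^{(i)}\,\partial_jf_\theta(x_t)}{\sigma^2}\right).$$

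Under $P_0$, the conditional second moment of the factor for step $t$ is

$$\prod_{i,j}\left(1+\frac{\partial_jf_\theta(x_t)^2}{\sigma^2}\right)\le e^{nC_0^2/\sigma^2}.$$

Iterating this bound and applying Cauchy–Schwarz, we get, for every event $E$,

$$P(E)\le P_0(E)^{1/2}\exp\big(C_1n\ell|W|/s^2\big).\tag{8}$$

*Case (i).* Here $t_k=p$, so (6) gives $P(H_k)\le Te^{-\ell/5}\le\kappa^{-16}$.

*Case (ii).* Under $P_0$, the whole path $Y_1,\dots,Y_{t_k}$ is independent of $\theta$. So $P_0(H_k)\le Te^{-\ell/5}$. The exponent in (8) is at most $\ell/20$, and therefore $P(H_k)\le\sqrt T\,e^{-\ell/20}\le\kappa^{-3}$.

*Case (iii).* For $t\in W$, define vectors in block $k$ by

$$X_t^{(i)}=\sum_{t'=p}^{t-1}\alpha_{t'}u_{t'}^{(i)},\qquad M_t=\frac1n\sum_i\mathbb E_{P_0}\big[X_t^{(i)}\mid\mathcal H\big],\qquad D_t=\frac1n\sum_iX_t^{(i)}-M_t.$$

Put $\bar Y_t=Y_p-M_t$ for $t\in W$, and $\bar Y_t=Y_t$ for $t<p$. This path is a function of $\mathcal H$. By (6), it comes within $3/4$ of $\theta_k$ with $P$-probability at most $Te^{-\ell/5}$.

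By (S3), $\bar u_t=a_t-(\bar e_t-\bar e_{t-1})$. Lemma 1 then gives, for $t\in W$,

$$\|Y_t-\bar Y_t\|\le\|D_t\|+4\alpha_p\sqrt\ell\le\|D_t\|+\frac18.$$

So if $\bar Y$ stays more than $3/4$ away from $\theta_k$, the event $H_k$ requires $\|D_t\|>1/8$ for some $t\in W$.

Under $P_0$ and given $\mathcal H$, each entry $X_{t,j}^{(i)}$ depends only on the fair signs that worker $i$ receives in coordinate $j$. These $n\ell$ entries are therefore independent, and each lies in $[-A,A]$. For a unit vector $\nu$, Hoeffding's inequality gives

$$P_0\big(\langle\nu,D_t\rangle>1/16\big)\le e^{-n/(512A^2)}.$$

The unit sphere has a $1/2$-net of size at most $5^\ell$. A union bound over this net and over $t$, followed by (8), gives

$$P\Big(\max_{t\in W}\|D_t\|>\frac18\Big)\le\sqrt T\,5^{\ell/2}\exp\left(-\frac{n}{1024A^2}+\frac{C_1n\ell|W|}{s^2}\right).$$

Condition (iii) states that $n/(1024A^2)\ge C_1\ell\,(n|W|/s^2+1)$. The two terms proportional to $n$ cancel, and the right side is at most $\sqrt T\,e^{-\ell}$. Thus

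$$P(H_k)\le Te^{-\ell/5}+\sqrt T\,e^{-\ell}\le\kappa^{-3}.$$

This proves (7) in all cases. ∎

### A.2 Proof of Theorem 1

By Lemma 2 we may assume (5). Let $\tau_1,\tau_2,\tau_3$ be the three terms in the bracket of (4), so that $T\le3cN\max_i\tau_i$. We distinguish which term is largest.

**The term $\tau_3=\sqrt d$ is largest.** By (5), $\sum_t\alpha_t\le120cN\le\Delta/2$ for small $c$. Apply the ramp $\chi$ to the first coordinate, with exact gradients. Every iterate then has gradient norm $1$.

In the other two cases, $s^2\ge\sqrt d\ge\sqrt\kappa$. Hence $\sigma\ge C_0$ for large $\kappa$. Also $d\le s^4$, so $\tau_1,\tau_2\le s^2\le\kappa^2$ and $T\le\kappa^4$. We will split the steps into $O(cN)+1$ short intervals. For small $c$ and large $N$ this is at most $N/C_1$, and Lemma 4 gives $\mathbb E\min_t\|\nabla f(x_t)\|\ge1/2>\epsilon$.

**The term $\tau_1=s^2/n$ is largest.** Use intervals of length $\max\{1,\lfloor c_1\tau_1\rfloor\}$, the last possibly shorter. They satisfy (i) or (ii), and there are at most $2T/(c_1\tau_1)+1$ of them.

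**The term $\tau_2=(s^2d/\log\kappa)^{1/3}$ is largest.** By (5), only the first $O(T\ell/d)$ steps can have $\alpha_t>1/(32\sqrt\ell)$. Make each of these a singleton. Since $d\ge\kappa\log\kappa$ and $\ell\le101\log\kappa$, we have $\tau_2\ell\le101d$. So there are $O(T/\tau_2)$ such singletons.

Put $A_0=c_2\tau_2/\sqrt d$, where $c_2=\sqrt{c_1/202}$. Split the remaining steps greedily into maximal intervals with $|W|\le\tau_2$ and $A\le A_0$. A step with $\alpha_t>A_0$ forms a singleton. Since $\tau_1\le\tau_2$, we have $1/n\le\tau_2/s^2$. Each interval other than these singletons therefore satisfies

$$\ell A^2\left(\frac{|W|}{s^2}+\frac1n\right)\le\frac{2c_2^2\,\ell\,\tau_2^3}{s^2d}=\frac{2c_2^2\,\ell}{\log\kappa}\le c_1,$$

and so is short by (iii).

Each interval except the last either has length $\lfloor\tau_2\rfloor$, or has total learning rate above $A_0$ once the next step is included. By (5), their number is at most

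$$\frac{T}{\lfloor\tau_2\rfloor}+\frac{2\sum_t\alpha_t}{A_0}+1=O(T/\tau_2)+1=O(cN)+1.$$

This completes the proof. The claim for constant learning rates follows as well, since Lemma 2 and all three cases then bound the minimum gradient norm. ∎

### A.3 Proof of Theorem 3

We use a pair of coordinates with opposite noise, a device also used for Adam in [8]. Assume (5).

Let $z$ be the sum of the first two coordinates, and take $f=\chi(z)$. Put $\gamma=G/\sqrt2\ge1$. In these two coordinates, return $(\gamma,\gamma)$ with probability $\chi'(z)/\gamma$. Otherwise return $(\gamma,-\gamma)$ or $(-\gamma,\gamma)$ with equal probability. Return zero in all other coordinates. This instance is stationary and satisfies Assumptions 1–4.

In both coordinates, $b_t=\gamma(1-\beta^t)$. This is increasing in $t$, so the running maximum has no effect. Every sample has $g_{t,1}+g_{t,2}\ge0$, with mean at most $2$. Hence, for each worker,

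$$v_{t,1}+v_{t,2}\ge0,\qquad \mathbb E[v_{t,1}+v_{t,2}]\le2/\gamma.$$

Let $Z=\sum_{t\le T}\alpha_t\frac1n\sum_i\big(v_{t,1}^{(i)}+v_{t,2}^{(i)}\big)$. The server's residual plus the workers' mean residual is at most $4$ in each coordinate. Lemma 1 therefore gives $-z_t\le Z+16\alpha_1$ for all $t\le T$.

By Markov's inequality and (5), with probability at least $1/2$,

$$\max_{t\le T}(-z_t)\le\frac{160T}{\gamma\sqrt d}+320\sqrt{\frac Td}=O(c+\sqrt c)\,N.$$

The last step uses $T\le cN\kappa\sqrt d$ and $\kappa\le N\sqrt d$. For small $c$, the right side is at most $\Delta/2$. On this event every gradient has norm $\sqrt2$, so $\mathcal E_T>\epsilon$. ∎

## B Theoretical Analysis for the Upper Bounds

In this appendix we choose units with $L=1$ and $\epsilon=85$. Then $G=85\kappa$ and $\Delta=85^2N\ge1$. Both algorithms use

$$\alpha=1/\sqrt d,\qquad \lambda=2\tau/\sqrt d,\qquad \tau\ge20\sqrt d,$$

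so that $\alpha\tau/\lambda=1/2$ and $\lambda\ge40$.

### B.1 Auxiliary Lemma

**Lemma 5.** *Fix vectors $z,\mu,p^0$ with $\|\mu-\nabla f(z)\|\le3$. Suppose that each $p_j^0$ has the sign of $\mu_j$ and satisfies $\min\{|\mu_j|,20\}\le|p_j^0|\le|\mu_j|$. Let $p,\zeta$ be random vectors with $\mathbb E\|p-p^0\|^2\le4$ and $\|\zeta\|\le1$. Then $z^+=z-p/2+\zeta$ satisfies*

$$\mathbb Ef(z^+)\le f(z)-\tfrac32\|\mu\|+35.$$

*Moreover, every random point $x$ with $\|x-z\|\le\|p\|/2+3$ satisfies $\mathbb E\|\nabla f(x)\|\le\frac32\|\mu\|+7$.*

**Proof.** Put $S=\langle\mu,p^0\rangle$, so that $S\ge\|p^0\|^2$. The function $a\mapsto\min\{a,20\sqrt a\}$ is concave and vanishes at zero, so it is subadditive. Hence

$$S\ge\min\{\|\mu\|^2,20\|\mu\|\}\ge20\|\mu\|-100.$$

Write $z^+-z=-(p^0+q)/2$, where $q=p-p^0-2\zeta$ has $\mathbb E\|q\|^2\le16$. Smoothness gives

$$
\begin{aligned}
\mathbb Ef(z^+)-f(z)&\le-\tfrac12S+\tfrac32\|p^0\|+2\|\nabla f(z)\|+\tfrac14\|p^0\|^2+4\\
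&\le-\tfrac14S+\tfrac72\|\mu\|+10\\
&\le-\tfrac32\|\mu\|+35.
\end{aligned}
$$

The second claim follows from $\|\nabla f(z)\|\le\|\mu\|+3$ and $\mathbb E\|p\|\le\|\mu\|+2$. ∎

Suppose that an algorithm runs in cycles of $B$ steps from $z=0$. Suppose also that Lemma 5 applies to each cycle, conditionally on its past, and that its second claim covers all iterates of the cycle. Summing over $J=\lceil T/B\rceil$ cycles gives

$$\mathcal E_T\le\frac{B(\Delta+42J)}{T}\le85=\epsilon\qquad\text{whenever }T\ge B\Delta.\tag{9}$$

### B.2 Proof of Theorem 2

Let $\tau$ be the least even integer satisfying

$$\tau\ge\max\Big\{G^2/n,\ \big(2G^2d\log(4G\sqrt d)\big)^{1/3},\ 20\sqrt d\Big\}.$$

Define $z_t=x_t-\alpha\bar e_{t-1}$. By (2), $z_{t+1}=z_t-\alpha a_t$ and $\|z_t-x_t\|\le2$.

Consider one cycle, and let $z$ be the value of $z_t$ at its start. Condition on the seed and on all earlier cycles.

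The messages of the hold phase are fixed. Its iterates are therefore fixed too, and they lie within $3$ of $z$. At the end of this phase, $z_t$ has returned to $z$. The samples of the phase are independent, and the vectors $\bar g^{(i)}$ have a common mean $\mu$ with $\|\mu-\nabla f(z)\|\le3$.

Put $p=\frac1n\sum_i\Pi(\bar g^{(i)})$. After $k$ steps of the move phase, $z_t$ lies within $\alpha\sqrt d=1$ of $z-kp/(2\tau)$. So the cycle ends at a point $z-p/2+\zeta$ with $\|\zeta\|\le1$, and all its iterates satisfy $\|x_t-z\|\le\|p\|/2+3$.

It remains to find $p^0$. Since $\Pi$ is $1$-Lipschitz,

$$\mathbb E\|p-\mathbb Ep\|^2\le\frac{G^2}{n\tau}\le1.\tag{10}$$

Fix a coordinate with $\mu_j\ge0$; the other sign is symmetric. Put $\xi=\bar g_j^{(i)}-\mu_j$. Then

$$\min\{\mu_j,\lambda/2\}+\xi-(|\xi|-\lambda/2)_+\ \le\ \Pi(\mu_j+\xi)\ \le\ \mu_j+\xi+(|\xi|-\lambda/2)_+.$$

We have $\mathbb E\xi=0$ and $|\xi|\le2G$. Hoeffding's inequality gives

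$$\mathbb E(|\xi|-\lambda/2)_+\le4G\exp\left(-\frac{\tau\lambda^2}{8G^2}\right)=4G\exp\left(-\frac{\tau^3}{2G^2d}\right)\le\frac1{\sqrt d}.$$

Thus $\mathbb Ep_j$ lies within $1/\sqrt d$ of a number $p_j^0\in[\min\{\mu_j,\lambda/2\},\mu_j]$. Together with (10), this gives $\mathbb E\|p-p^0\|^2\le2$. Lemma 5 applies, and (9) with $B=2\tau$ proves the first claim.

The Euclidean bound on the samples was used only in (10). Under $\|g\|_\infty\le G$, that estimate still holds if we require $\tau\ge dG^2/n$. This proves the second claim. ∎

### B.3 Proof of Theorem 4

For the lower bound, repeat Section A.2 in setting (a), using only the terms $\tau_1$ and $\tau_3$. Neither case uses (S3).

For the upper bound, let $\tau$ be the least even integer satisfying

$$\tau\ge\max\big\{G^2/n,\ 20\sqrt d,\ \log_2(2G\sqrt d+1)\big\}.$$

By (3), $\kappa\le d$, so $\tau=O(\kappa^2/n+\sqrt d)$. Each worker rounds every entry of $\bar g^{(i)}$ toward zero to a multiple of $1/\sqrt d$. There are at most $2G\sqrt d+1$ possible values, so $\tau$ bits suffice to send the entry.

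Let $z$ be the iterate at the start of a cycle. The iterates of the first two phases are fixed, stay within $1$ of $z$, and return to $z$. Let $\mu$ be the common mean of the $\bar g^{(i)}$, so that $\|\mu-\nabla f(z)\|\le1$.

Sampling and rounding each contribute at most $1$ to the root mean square of $\|\hat g-\mu\|$. So $p=\Pi(\hat g)$ and $p^0=\Pi(\mu)$ satisfy $\mathbb E\|p-p^0\|^2\le4$. After $k$ steps of the third phase, the iterate lies within $1$ of $z-kp/(2\tau)$. Lemma 5 applies, and (9) with $B=3\tau$ completes the proof. ∎

## C Discussion

Theorem 1(a) moves the noise from block to block on a timetable fixed in advance. Keeping it on all blocks gives the stationary statements (b) and (c), but under a Euclidean bound this divides the available variance by $N$. We have not proved that the full bound in (a) holds for stationary instances under Assumption 4. The factor $\log^{2/3}\kappa$ between Theorems 1 and 2 also remains open.

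Our lower bounds do not cover warm-up, learning rates chosen from the data, or workers that read the model. Theorem 1 also needs the high-dimensional regime (3). Algorithm 1 needs to know $L$, $G$ and $\epsilon$. Its purpose is to locate the worst-case limit of the architecture, and we make no claim about its performance in practice.
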